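# Realizing Majority Graphs with Absent Top-Truncated Votes

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose the known votes leave every head-to-head contest among $m$ candidates tied, and each absent voter ranks only $\ell$ candidates. How many absent votes are needed before every majority tournament is possible? We show that the answer is $\Theta\big(m^2/(\ell\min\{\ell,\log m\})\big)$ for all $2\le \ell\le m$. This extends the Stearns–Erdős–Moser theorem on full rankings to every ballot length, with a transition at $\ell\approx\log m$. When $\ell/\log m\to\infty$ and $\ell=m^{o(1)}$, the answer is $(1+o(1))\,m^2/(2\ell\log_2 m)$. For constant $\ell$, we find the leading constant exactly when $\ell\le3$, and within a factor of $7/6$ otherwise. Among constant lengths, random tournaments are asymptotically the hardest to produce if and only if $\ell\le 3$.

## 1 Introduction

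Han, Marian, and Xia [5] study elections in which some votes are absent and each vote lists only a few candidates. They ask whether the absent votes can make a given candidate win. Their hardness proofs for Maximin and Copeland rest on a truncated form of McGarvey's theorem: $O(m^\ell)$ top-$\ell$ votes can create one edge of the weighted majority graph and leave all other pairs tied. Thus sufficiently many short ballots can produce any pattern of majorities. The lemma leaves open how many are really needed.

**Example 1.** A society elects one of 13 candidates, and each member names a first and a second choice. The counted votes leave every pair tied. With 78 further ballots, any assignment of winners to the head-to-head contests can occur. With at most 77, it is impossible for every candidate to win exactly six contests. Both facts are proved in Section 7.

For full rankings, $\Theta(m/\log m)$ votes are necessary and sufficient [4, 9]. Short ballots bring a new difficulty. A top-$\ell$ vote orders only $\binom\ell2$ pairs explicitly, but it also places each listed candidate above all unlisted ones. These side effects are far more numerous than the explicit comparisons, and they have to be controlled.

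This leads to our question: **How many top-$\ell$ votes are needed to produce an arbitrary majority tournament?**

### 1.1 Our Contribution

Let $t_\ell(m)$ be this number. Table 1 lists our results. Logarithms are to base 2, and the last four rows hold up to a factor of $1+o(1)$ as $m\to\infty$.

| Ballot length | Worst tournament | Almost every tournament | Theorem |
|---|---|---|---|
| $2\le\ell\le m$ | $\Theta\left(\frac{m^2}{\ell\min\{\ell,\log m\}}\right)$ | | 1 |
| $\ell/\log m\to\infty$, $\ell=m^{o(1)}$ | $\frac{m^2}{2\ell\log m}$ | $\frac{m^2}{2\ell\log m}$ | 2 |
| $\ell=2$ | $m^2/2$ | $m^2/2$ | 3, 4 |
| $\ell=3$ | $m^2/6$ | $m^2/6$ | 3, 4 |
| constant $\ell\ge4$ | between $\frac{3m^2}{7\lfloor \ell^2/3\rfloor}$ and $\frac{m^2}{2\lfloor \ell^2/3\rfloor}$ | $\frac{m^2}{\ell(\ell-1)}$ | 3, 4 |

*Table 1: Number of top-$\ell$ votes needed to produce a tournament.*

Two different resources limit a ballot. Below length $\log m$, the limit is the number of pairs it orders, which grows quadratically in $\ell$. Above that length, the limit is the number of bits it contains, which grows linearly. In the range of Theorem 2, almost every bit can be used.

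The results also hold when voters may rank *up to* $\ell$ candidates. Our constructions use ballots of length exactly $\ell$, and our lower bounds allow shorter ones.

## 2 Related Works

McGarvey [8] proved that every tournament is a majority relation, using pairs of votes that cancel almost everywhere. Stearns [9] gave the counting lower bound, and Erdős and Moser [4] matched its order by handling many complete bipartite graphs with one pair of votes. We use all three ideas, together with the standard method of finding such bipartite graphs by sorting vertices according to their neighbors in a small group (see [10]). Work on small electorates [1, 2] also concerns full rankings. For top-$\ell$ votes, the closest result we know is Lemma 1 of [5], which gives $t_\ell(m)=O(m^{\ell+2})$ for constant $\ell$. Our second lower bound uses the orthogonality of score differences and cycles, familiar in voting from Zwicker [14].

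Constant ballot length is related to packing transitive subtournaments. Yuster [11] found almost perfect packings in random tournaments. He also used blow-ups of tournaments on three and seven vertices as obstructions to packing. We show that these blow-ups obstruct arbitrary profiles, including those whose votes disagree with the target.

Yuster conjectured that every tournament has about $m^2/6$ edge-disjoint transitive triples, and Kabiya and Yuster [6] obtained about $41m^2/300$. One of our tools, Lemma 6, contains the asymptotic form of that conjecture as a special case, so we prove it in full. Passing from triangles to tripartite graphs has an undirected precedent in [12]. Random tournaments also fail to be extremal for inversions of large constant size [13].

## 3 Preliminaries

Let $M$ be a set of $m$ candidates. A *list* is a sequence of distinct candidates, and $\overleftarrow C$ is the reverse of a list $C$. Sets appearing inside a list are written in a fixed order unless stated otherwise. A *top-$\ell$ vote* is a list of length $\ell$. It prefers listed candidates to unlisted ones and ties all unlisted candidates. A *profile* is a multiset of votes.

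Let $\omega_P(a,b)$ be the number of votes in $P$ preferring $a$ to $b$, minus the number preferring $b$ to $a$. A profile $P$ *realizes* a tournament $T$ on $M$ if $\omega_P(a,b)>0$ for every edge $a\to b$ of $T$.

**Definition 1.** Let $t_\ell(T)$ be the smallest size of a top-$\ell$ profile realizing $T$. Let $t_\ell(m)$ be its maximum over all tournaments on $m$ candidates.

"Almost every tournament" means all but a fraction $o(1)$ of the tournaments on $M$. A set is *transitive* if it contains no directed cycle of $T$. Every set of $2^{j-1}$ candidates contains a transitive set of size $j$: repeatedly choose a candidate and keep the larger of its in- and out-neighborhoods.

### 3.1 Degrees and Inner Margins

For a multiset $P$ of lists, the *degree* $d_P(a)$ is the number of lists containing $a$. The *inner margin* $I_P(a,b)$ counts only lists containing both candidates, with $+1$ when $a$ comes first and $-1$ otherwise. Checking one vote at a time gives

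$$\omega_P(a,b)=d_P(a)-d_P(b)+I_P(a,b). \tag{1}$$

Our constructions put the tournament into the inner margins and make the degrees equal or nearly equal.

### 3.2 Known Results

Besides Turán's theorem, Hoeffding's inequality, and basic facts about flows and linear programs, we use the following.

* **Erdős and Moser [4].** Every tournament on at most $h$ vertices, where $h\ge2$, is realized by $O(h/\log h)$ full rankings.
* **Han, Marian, and Xia [5, Lemma 1].** For $2\le\ell\le m$ and distinct $a,b$, some top-$\ell$ profile has $\omega(a,b)=2$ and ties all other pairs.
* **Erdős [3].** For fixed $\delta>0$ and $h$, and large $r$, every 3-uniform hypergraph with $r$ vertices and at least $\delta r^3$ edges contains a complete tripartite subhypergraph with parts of size $h$.
* **Kahn [7].** For every integer $e\ge2$ and every $\eta>0$, there is $\delta>0$ with the following property. Suppose an $e$-uniform hypergraph has a fractional matching of value $F$ in which the hyperedges containing any two given vertices have total weight at most $\delta$. Then it has a matching of size at least $(1-\eta)F$.
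* **Yuster [11, Proposition 3.1].** For constant $\ell\ge3$, almost every tournament contains edge-disjoint transitive $\ell$-vertex subtournaments covering all but $o(m^2)$ edges.

## 4 Lower Bounds and Balancing

We begin with the two sources of lower bounds.

**Lemma 1.** *At most $(m+1)^{\ell t}$ tournaments are realized by profiles of at most $t$ votes of length at most $\ell$.*

*Proof.* Write the profile in a $t\times\ell$ array, using one extra symbol for empty positions. ∎

A *circulation on $T$* is a function $y$ on ordered pairs such that $y(a,b)=-y(b,a)$, $\sum_b y(a,b)=0$ for every $a$, and $y(a,b)\ge0$ whenever $a\to b$. For a list $R=(r_1,\dots,r_j)$, put $y(R)=\sum_{i<i'}y(r_i,r_{i'})$.

**Lemma 2.** *Let $y$ be a circulation on $T$, and suppose $y(R)\le\rho$ for all lists of length at most $\ell$, where $\rho>0$. If a profile $P$ of such votes has $\omega_P(a,b)\ge g$ on every edge of $T$, then*
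$$|P|\ge \frac g\rho\sum_{a\to b}y(a,b).$$

*Proof.* Multiply (1) by $y(a,b)$ and sum over the edges of $T$. The degree terms sum to $\sum_a d_P(a)\sum_b y(a,b)=0$. Hence
$$g\sum_{a\to b}y(a,b)\le\sum_{a\to b}y(a,b)I_P(a,b)=\sum_{R\in P}y(R)\le\rho|P|.\qquad∎$$

The next lemma turns short lists into ballots with balanced degrees. A *twin* is a pair of lists on the same set of candidates, called its *support*. The support may be empty.

**Lemma 3.** *Let $Q$ consist of $N$ twins. Suppose each support has size at most $2\ell/3$, and each candidate lies in at most $N\ell/(3m)$ supports. Then there is a profile $P$ of $2N$ top-$\ell$ votes with $I_P=I_Q$ whose degrees differ by at most 2. If $m$ divides $N$, all degrees are equal.*

*Proof.* We use a flow to choose the $m-\ell$ candidates that each twin leaves unranked. Put $\sigma=\ell/m$. The network has the following edges:

* from the source to each twin, with capacity $m(1-\sigma)$;
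* from each twin to each candidate outside its support, with capacity 1;
* from each candidate to the sink, with capacity $N(1-\sigma)$.

Consider a cut with a set $X$ of $xN$ twins on the source side and a set $Y$ of $ym$ candidates on the sink side. Its capacity is
$$Nm(1-\sigma)(2-x-y)+e(X,Y),$$
where $e(X,Y)$ counts edges from $X$ to $Y$. We claim that this is at least $Nm(1-\sigma)$, which is clear if $x+y\le1$.

Otherwise, $y>2/3$ or $x>1/3$. The number of missing edges from $X$ to $Y$ is then at most $Nm\sigma\min\{2x/3,y/3\}\le Nm\sigma xy$. Therefore
$$e(X,Y)\ge Nm(1-\sigma)xy\ge Nm(1-\sigma)(x+y-1),$$
which proves the claim.

So some flow saturates all source and sink edges. By flow integrality, we can round each edge value up or down and still have a flow. Each twin now selects exactly $m-\ell$ candidates. Each candidate is selected $\lfloor N(1-\sigma)\rfloor$ or $\lceil N(1-\sigma)\rceil$ times.

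For a twin $(C,C')$, let $F$ list the candidates that are neither selected nor in its support. Cast the votes $[C\succ F]$ and $[\overleftarrow F\succ C']$. All inner comparisons involving $F$ cancel, and the degrees are as claimed. ∎

For sharp constants, we need to repair a nearly correct profile cheaply. Given $Q$, the *shortfall* of an edge $a\to b$ of $T$ is $\max\{0,1-I_Q(a,b)\}$. The shortfall of a candidate is the sum over its incident edges.

**Lemma 4.** *Let $3\le\ell\le m/2$. If some top-$\ell$ profile gives every candidate degree at most $D$ and shortfall at most $\Delta$, then*
$$t_\ell(T)\le\frac{m^2D}{\ell(m-\ell)}+O\big(m(\Delta+\ell^2)\big),$$
*with an absolute implied constant.*

*Proof.* **Step 1: Make the degrees even.** Add one vote if necessary to make the number of votes even. The number of candidates of odd degree is then even, so we can pair them. For each pair $\{a,b\}$, add $[a\succ F]$ and $[b\succ F]$, where $F$ lists $\ell-1$ other candidates.

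These lists $F$ have fewer than $m\ell/2$ positions in total. At any time, fewer than $m/4$ candidates have been used $2\ell$ times, so a greedy choice uses nobody more than $2\ell$ times. All degrees are now even and at most $D_1=D+4\ell+2$. All candidate shortfalls are at most $\Delta_1=\lceil\Delta\rceil+(4\ell+2)\ell$. The number of votes is still even.

**Step 2: Make the degrees equal.** Let $D_2$ be the least multiple of $2\ell$ that is at least $mD_1/(m-\ell)$. Put $f(a)=(D_2-d(a))/2$, where $d$ is the current degree. Then $\sum_a f(a)=\ell K$ for an integer $K$, and
$$\ell K\ge m(D_2-D_1)/2\ge\ell D_2/2.$$
Thus $f(a)\le K$ for every $a$.

Write each candidate $a$ down $f(a)$ times consecutively, and deal this sequence cyclically into $K$ lists. Each list receives $\ell$ distinct candidates. Add every list and its reverse. The inner margins do not change, and all degrees become $D_2$. The profile now has $mD_2/\ell=m^2D/(\ell(m-\ell))+O(m)$ votes.

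**Step 3: Remove the shortfalls.** For each edge $a\to b$ of shortfall $j$, take $j$ copies of the twin $([a\succ b],[a\succ b])$. Add empty twins until there are $N=m\Delta_1$. Since $\ell\ge3$, Lemma 3 applies. Adding its $2N$ votes keeps the degrees equal and makes every edge's inner margin positive. By (1), the result realizes $T$. ∎

## 5 Arbitrary Ballot Length

**Theorem 1.** *For all $2\le\ell\le m$, with absolute implied constants,*
$$t_\ell(m)=\Theta\left(\frac{m^2}{\ell\min\{\ell,\log m\}}\right).$$

*Proof.* We may assume that $m$ is large, since $t_\ell(m)$ is positive, and finite by [5].

**Lower bound.** Lemma 1 gives $t_\ell(m)\ge\binom m2/(\ell\log(m+1))$. Next, let $m'\in\{m-1,m\}$ be odd. Take a tournament containing a regular subtournament on $m'$ candidates, that is, one in which all in- and out-degrees are equal. Let $y=1$ on the edges of this subtournament and $y=0$ on the other edges. Lemma 2 gives
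$$t_\ell(m)\ge\binom{m'}2\Big/\binom\ell2. \tag{2}$$
The larger of these two bounds has the required order.

**Upper bound for $\ell=2$.** Cast $[a\succ b]$ for each edge $a\to b$. All degrees equal $m-1$, so these $\binom m2$ votes realize $T$.

**Upper bound for $3\le\ell<\sqrt m$.** Put $k=\lfloor\min\{\ell/3,(\log m)/2\}\rfloor\ge1$. Partition $M$ into at most $2m/k$ groups of size at most $k$.

For each group $K$ and nonempty $A\subseteq K$, consider the candidates whose set of in-neighbors in $K$ is exactly $A$. Split them into sets $B$ of size $k$, with at most one smaller set. Call each resulting pair $(A,B)$ a *biclique*. The edge sets $A\times B$ partition the edges of $T$.

Each group produces at most $m/k+2^k\le2m/k$ bicliques. So there are at most $4m^2/k^2$ bicliques, and each candidate lies in at most $4m/k$ of them. A biclique has at most $2k$ candidates and therefore meets fewer than $8m$ others. Greedy coloring divides the bicliques into at most $8m$ classes, each consisting of vertex-disjoint bicliques.

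Split each class into bundles of $\lfloor\ell/(3k)\rfloor\ge\ell/(6k)$ bicliques, with at most one smaller bundle. Since $k\ell\le m$, the number of bundles is at most
$$\frac{24m^2}{k\ell}+8m\le\frac{32m^2}{k\ell}.$$
A bundle $(A_1,B_1),\dots,(A_j,B_j)$ gives the twin
$$[A_1\succ B_1\succ\dots\succ A_j\succ B_j],\qquad[\overleftarrow{A_j}\succ\overleftarrow{B_j}\succ\dots\succ\overleftarrow{A_1}\succ\overleftarrow{B_1}].$$
Its support has size at most $2\ell/3$. Its inner margin is 2 on the bundle's edges and 0 on all other pairs.

Add empty twins until their number $N$ is a multiple of $m$ between $32m^2/(k\ell)$ and $33m^2/(k\ell)$. Since $4m/k\le N\ell/(3m)$, Lemma 3 gives at most $66m^2/(k\ell)$ votes with margin exactly 2 on every edge.

**Upper bound for $\ell\ge\sqrt m$.** Partition $M$ into $p=\lceil m/\lfloor\ell/3\rfloor\rceil$ blocks of size at most $\ell/3$. By [4], the tournament on the union of any two blocks is realized by at most $E=O(\ell/\log m)$ rankings of that union. For each such ranking $C$, take two copies of the twin $(C,C)$.

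Every edge of $T$ now has inner margin at least 4. There are at most $p^2E$ twins, and each candidate lies in at most $2pE$ of them. Since $p\ge3m/\ell$, Lemma 3 applies after padding to $N=2p^2E$ twins. By (1), every edge has margin at least $4-2>0$. The profile has $O(m^2/(\ell\log m))$ votes. ∎

The construction for $3\le\ell<\sqrt m$ never uses that $T$ is complete. In that range, it gives any oriented graph with weight exactly 2 on its edges and ties elsewhere, which is the form of realization considered in [5].

## 6 Long Ballots

**Theorem 2.** *Suppose $\ell/\log m\to\infty$ and $\ell=m^{o(1)}$. Then*
$$t_\ell(m)=(1+o(1))\frac{m^2}{2\ell\log m}.$$
*The same formula holds for $t_\ell(T)$ for almost every tournament $T$.*

*Proof.* By Lemma 1, all but a fraction $2^{-m}$ of tournaments need at least $(\binom m2-m)/(\ell\log(m+1))$ votes. It remains to prove the upper bound for an arbitrary $T$.

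The idea is to let each vote compare about $\log m$ candidates correctly with all the others on the ballot. Cancelling its remaining comparisons with a second vote would lose a factor of 2. Instead, we confine those comparisons to small clusters and let most of them cancel at random.

Fix $0<\varepsilon<1/4$. Put $k=\lfloor(1-2\varepsilon)\log m\rfloor$, $p=\lceil m^\varepsilon\rceil$, and $h=\lceil m/p\rceil$. Partition $M$ into $p$ *clusters* of size at most $h$. Partition each cluster into at most $\lceil h/k\rceil$ *groups* of size at most $k$. Give each pair of clusters an order $(X,Y)$, so that each cluster is second in at most $p/2$ pairs.

**Step 1: Main votes.** For each such $(X,Y)$, each group $K\subseteq X$, and each $A\subseteq K$, consider the candidates of $Y$ whose set of in-neighbors in $K$ is exactly $A$. Take from them the largest possible even number of disjoint sets $B$ of size $\ell-|K|$. Fewer than $2\ell$ candidates remain, and we say that $K$ *misses* them. For each $B$, cast
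$$[A\succ B\succ K\setminus A],$$
ordering $B$ uniformly at random, independently for each vote.

An edge between $K$ and a candidate of $Y$ has inner margin 1, unless $K$ misses that candidate, in which case it has inner margin 0. A candidate appears at most $(p/2)\lceil h/k\rceil$ times as a member of $B$. It appears at most $W=m/(\ell-k)=o(m/k)$ times as a member of $K$. Hence all degrees are at most $(1+o(1))m/(2k)$.

Each group misses at most $2\ell p2^k=m^{1-\varepsilon+o(1)}$ candidates. Let $Z$ be the set of candidates missed by more than $m^{1-\varepsilon/2}$ groups. There are at most $m$ groups, so
$$|Z|\le m^{1-\varepsilon/2+o(1)}=o(m/\ell).$$

**Step 2: Corrections.** We form two kinds of twins.

* The main votes built from a group $K$ come in pairs with the same order on $K$. Call these orders $C_{K,1},C_{K,2},\dots$, one for each pair. There are at most $W/2$ of them. Collect the groups into $O(m/\ell)$ packs, each of total size at most $2\ell/3$. For each pack and each $j\le W/2$, concatenate the lists $\overleftarrow{C_{K,j}}$ that exist for its groups. Pair this with the concatenation of the same lists in the opposite sequence. These twins cancel exactly the comparisons inside $K$ made by the votes built from $K$.
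* For each $z\in Z$, split its out-neighbors and its in-neighbors separately into $O(m/\ell)$ sets $B$ of size at most $2\ell/3-1$. For out-neighbors, take the twin $([z\succ B],[z\succ\overleftarrow B])$. For in-neighbors, take $([B\succ z],[\overleftarrow B\succ z])$. These twins add 2 to every edge at $z$ and affect no other pair.

There are $O(m^2/\ell^2)$ twins, and each candidate lies in $O(m/\ell)$ of them. Apply Lemma 3 with a sufficiently large $N=O(m^2/\ell^2)$ divisible by $m$. The added votes increase every degree by $O(m/\ell)=o(m/k)$.

**Step 3: Shortfalls.** Edges between clusters contribute nothing to the shortfall of a candidate in $Z$. For any other candidate, they contribute at most $2\ell p2^k+km^{1-\varepsilon/2}$.

For an edge $a\to b$ inside a cluster, let $c(a,b)$ count the main votes having both candidates in $B$. Its inner margin is a sum of $c(a,b)$ independent uniform signs, plus a nonnegative term. By Hoeffding's inequality and a union bound, we can choose the orders so that every such sum has absolute value at most $\sqrt{6c(a,b)\ln m}$.

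The counts $c$ at any one candidate sum to at most $\ell m$. By Cauchy–Schwarz, the edges inside its cluster contribute at most $h+\sqrt{6h\ell m\ln m}$ to its shortfall. Thus every candidate has shortfall at most $m^{1-\varepsilon/2+o(1)}$.

Lemma 4 now gives
$$t_\ell(T)\le(1+o(1))\frac{m^2}{2k\ell}+m^{2-\varepsilon/2+o(1)}=\frac{1+o(1)}{1-2\varepsilon}\cdot\frac{m^2}{2\ell\log m}.$$
Since $\varepsilon$ can be arbitrarily small, the theorem follows. ∎

## 7 Constant Ballot Length

**Theorem 3.** *For every constant $\ell\ge2$,*
$$\max\left\{\frac1{\ell(\ell-1)},\ \frac1{3\lfloor\ell^2/4\rfloor},\ \frac3{7\lfloor\ell^2/3\rfloor}\right\}-o(1)\ \le\ \frac{t_\ell(m)}{m^2}\ \le\ \frac1{2\lfloor\ell^2/3\rfloor}+o(1).$$
*In particular, $t_3(m)=(1+o(1))m^2/6$. Moreover, $t_2(m)=\binom m2$ for every odd $m\ge3$.*

The upper bound needs two lemmas. The weight of a triple is the sum of the weights of its three edges.

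**Lemma 5.** *If the edges of a $q$-vertex tournament have nonnegative weights and every transitive triple has weight at least 1, then the total weight is at least $q(q-3)/6$.*

*Proof.* We use induction on $q$, the case $q\le3$ being trivial. Let $abc$ be a triple of minimum weight $s$. If $s\ge1$, averaging over all triples gives total weight at least $\binom q2/3$.

Otherwise, $abc$ is a directed cycle. For any other vertex $x$, at most one of $abx,bcx,cax$ is a cycle, because any two of them would need opposite directions on their common edge. The weights of these three triples therefore sum to at least $s+2$. Their sum is also $s+2(w(xa)+w(xb)+w(xc))$. So the edges between $x$ and $\{a,b,c\}$ weigh at least 1. Deleting $a,b,c$ and applying induction gives total weight at least
$$(q-3)+\frac{(q-3)(q-6)}6=\frac{q(q-3)}6.\qquad∎$$

A *transitive copy* of an undirected graph $\Gamma$ is an embedding of its vertices into a transitive subset of $T$. The copy covers only the pairs corresponding to edges of $\Gamma$.

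**Lemma 6.** *Fix a tripartite graph $\Gamma$ with $e>0$ edges, of which $e/3$ lie between each two parts. Every tournament on $m$ vertices contains edge-disjoint transitive copies of $\Gamma$ covering all but $o(m^2)$ edges.*

*Proof.* Fix $\eta>0$.

**Step 1: A fractional packing.** We show that, for large $r$, every $r$-vertex tournament has a fractional packing of transitive copies of value at least $(1-\eta)\binom r2/e$. By duality, it suffices to consider edge weights $w\in[0,1]$ giving every transitive copy weight at least 1, and to show that their average is at least $(1-\eta)/e$.

Fix large integers $u$ and $q$. Round the weights up to multiples of $1/u$. Call a transitive triple *light* if its rounded weight is less than $3/e$. We claim that there are $o(r^3)$ light triples, uniformly over tournaments and weights.

Suppose instead that there are at least $\delta r^3$, for a fixed $\delta>0$ and arbitrarily large $r$. Write each one as $(x,y,z)$ in its transitive order. At least a fraction $(u+1)^{-3}$ of them have the same rounded weights $(w_1,w_2,w_3)$ on $(xy,yz,xz)$. Apply Erdős's theorem to these ordered triples, viewed as a hypergraph on three copies of the vertex set. We obtain sets $X,Y,Z$ of size $2^{|V(\Gamma)|}$ such that every member of $X\times Y\times Z$ is one of these triples. In particular, the three sets are disjoint.

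Each of them contains a transitive subset of size $|V(\Gamma)|$, and the union of these subsets is transitive. Embed the three parts of $\Gamma$ in them. The resulting copy has weight at most $(e/3)(w_1+w_2+w_3)<1$. This contradiction proves the claim.

It follows that all but a fraction $o(1)$ of the $q$-vertex subsets contain no light triple. Apply Lemma 5 to each of these, with the rounded weights multiplied by $e/3$. Averaging shows that the average original weight is at least
$$(1-o(1))\frac{q-3}{(q-1)e}-\frac1u.$$
This is at least $(1-\eta)/e$ when $u$ and $q$, and then $r$, are large enough.

**Step 2: Rounding.** Fix this $r$ and let $m\to\infty$. Add the fractional packings of all $r$-vertex subsets of $T$ and divide by $\binom{m-2}{r-2}$. We obtain a fractional packing of value at least $(1-\eta)\binom m2/e$.

Two distinct edges lie in at most $\binom{m-3}{r-3}$ common subsets, and each subset contributes weight at most 1 to the copies covering both. These copies therefore have total weight at most $(r-2)/(m-2)=o(1)$. Apply Kahn's theorem to the hypergraph whose vertices are the edges of $T$ and whose hyperedges are the edge sets of transitive copies. It gives at least $(1-2\eta)\binom m2/e$ edge-disjoint copies. ∎

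*Proof of Theorem 3.* **Lower bound.** The first term comes from (2). For the other two, we use two regular tournaments. The directed triangle has no transitive triple. The tournament on $\mathbb Z_7$ with edges $i\to i+1,i+2,i+4$ has no transitive set of size 4, because each out-neighborhood is a directed triangle.

Take either one, with $p\in\{3,7\}$ vertices. Replace each vertex by a class of $\lfloor m/p\rfloor$ candidates, and orient edges between classes as in the original. Complete this arbitrarily to a tournament on $M$. Setting $y=1$ on edges between classes and $y=0$ elsewhere gives a circulation. Its total is $(1-o(1))m^2/3$ for $p=3$, and $(1-o(1))3m^2/7$ for $p=7$.

Given a vote $R$, join two of its candidates if their pair contributes $+1$ to $y(R)$. A clique in this graph gives a transitive set of the same size in the original tournament. By Turán's theorem, $y(R)\le\lfloor\ell^2/4\rfloor$ for $p=3$, and $y(R)\le\lfloor\ell^2/3\rfloor$ for $p=7$. Lemma 2 gives both terms.

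**Upper bound.** For $\ell=2$, we have already shown that $t_2(m)\le\binom m2$. When $m$ is odd, the proof of (2) shows that every regular tournament needs this many votes. This also proves Example 1. From now on, let $\ell\ge3$.

Write $\ell=s_0+s_1+s_2$, with the $s_i$ differing by at most 1 and indices taken modulo 3. Put
$$\tau=s_0s_1+s_1s_2+s_2s_0=\lfloor\ell^2/3\rfloor.$$
We aim to cover $\tau$ edges with each vote while using all candidates equally often.

**Step 1: A balanced graph.** Let $H=2^{3\ell}$. Ordered pairs of distinct elements of $\{1,2,4,\dots,2^{3\ell-1}\}$ have distinct differences modulo $H$. Partition this set into nine sets $G_{ij}$, for $i,j\in\mathbb Z_3$, with $|G_{ij}|=s_{i+j}$. On the vertex set $\mathbb Z_3\times\mathbb Z_H$, define the *cells*
$$\{(i,z+g):i\in\mathbb Z_3,\ g\in G_{ij}\},\qquad j\in\mathbb Z_3,\ z\in\mathbb Z_H.$$
Each cell has $\ell$ vertices. Let $\Gamma$ join two vertices if they have different first coordinates and lie in a common cell.

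This common cell is unique: the difference of the second coordinates determines the two powers of 2, and hence $j$ and $z$. Every vertex lies in $\sum_i s_i=\ell$ cells and has $\sum_i s_i(\ell-s_i)=2\tau$ neighbors. There are $H\tau$ edges between each two parts, so Lemma 6 applies.

**Step 2: Main votes.** Take the copies of $\Gamma$ given by Lemma 6. For each cell of each copy, cast one vote listing its candidates in their transitive order. Every inner comparison agrees with $T$. If $u(a)$ edges at $a$ are not covered by the copies, then $a$ has degree exactly
$$\frac{\ell}{2\tau}\,(m-1-u(a)).$$

**Step 3: Exceptional candidates.** Since $\sum_a u(a)=o(m^2)$, there is $\gamma=o(1)$ such that $Z=\{a:u(a)>\gamma m\}$ has at most $\gamma m$ members.

For each $z\in Z$, consider the $u(z)$ other endpoints of its uncovered edges. While at least $2^{\ell-1}$ remain, we can find $2^{\ell-2}$ that are all in-neighbors or all out-neighbors of $z$. Choose a transitive set of $\ell-1$ of these. Cast the vote listing them and $z$ in transitive order, and remove them from the endpoints under consideration.

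This uses at most $u(z)/(\ell-1)$ votes for $z$, and any other candidate appears in at most one of them. Since $2\tau\le\ell(\ell-1)$, every degree is now at most
$$\frac{\ell(m-1-u(a))}{2\tau}+\frac{u(a)}{\ell-1}+\gamma m\le\frac{\ell m}{2\tau}+o(m).$$
All inner comparisons still agree with $T$, so every candidate has shortfall at most $\gamma m+2^{\ell-1}=o(m)$. Lemma 4 gives $t_\ell(T)\le m^2/(2\tau)+o(m^2)$. ∎

For typical tournaments, we can determine the leading constant at every constant length.

**Theorem 4.** *For every constant $\ell\ge2$, almost every tournament $T$ satisfies*
$$t_\ell(T)=(1+o(1))\frac{m^2}{\ell(\ell-1)}.$$
*This is asymptotic to $t_\ell(m)$ if and only if $\ell\le3$.*

*Proof.* Let $\chi(a,b)=1$ if $a\to b$, let $\chi(a,b)=-1$ if $b\to a$, and let $\chi(a,a)=0$. Put $s(a)=\sum_b\chi(a,b)$. By Hoeffding's inequality, almost every tournament has $\max_a|s(a)|=o(m)$. Define
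$$y(a,b)=\chi(a,b)-\frac{s(a)-s(b)}m.$$
Since $\sum_a s(a)=0$, the row sums of $y$ vanish. Also, $y=1+o(1)$ uniformly on the edges of $T$. Lemma 2, with $\rho=(1+o(1))\binom\ell2$, gives the lower bound.

The upper bound for $\ell=2$ is already proved. For $\ell\ge3$, take Yuster's packing and cast one vote for each of its transitive subtournaments. A candidate with $u(a)$ uncovered edges has degree $(m-1-u(a))/(\ell-1)$. Step 3 above, with $\tau$ replaced by $\binom\ell2$, gives the upper bound.

For $\ell\le3$, this matches Theorem 3. For $\ell=4$, the lower bound $3/35$ in that theorem exceeds $1/12$. For $\ell\ge5$, we have $3\lfloor\ell^2/4\rfloor<\ell(\ell-1)$, so the worst case is again larger by a constant factor. ∎

The known votes need not be tied.

**Corollary 1.** *Fix $\ell\ge2$, and let $\beta\ge0$ be an even integer. Let $t_\ell(m,\beta)$ be the least $t$ such that every known top-$\ell$ profile with all $|\omega(a,b)|\le\beta$ can be completed to realize any given tournament using at most $t$ absent votes. Then the bounds of Theorem 3 hold with $t_\ell(m,\beta)/(\beta+1)$ in place of $t_\ell(m)$. In particular, $t_3(m,\beta)=(1+o(1))(\beta+1)m^2/6$.*

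*Proof.* For the upper bound, add $\beta+1$ copies of a smallest profile realizing the target. For the lower bound, use [5, Lemma 1] to build known votes with margin $\beta$ against every edge of the target. The absent votes must then have margin at least $\beta+1$ on every edge. Apply Lemma 2 with $g=\beta+1$ to the circulations used for Theorem 3. ∎

## 8 Conclusion and Future Work

We have determined, up to absolute constants and for every ballot length $\ell\ge2$, how many truncated votes are needed to produce an arbitrary majority tournament. We have also found the leading constant for $\ell=2$, for $\ell=3$, and for superlogarithmic $\ell=m^{o(1)}$.

We do not determine the worst-case constant at other lengths. For large constant $\ell$, our bounds are about $\frac43m^2/\ell^2$ and $\frac32m^2/\ell^2$. We conjecture that the lower one is correct, so that three equal classes forming a Condorcet cycle are asymptotically the hardest pattern for short ballots. It would also be interesting to find the constant at the transition $\ell=\Theta(\log m)$.
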